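\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{asmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\newcommand{\lr}[1]{\langle #1\rangle}

\title{The exact nonexpansiveness region of the golden ratio primal-dual algorithm with a separable primal function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the golden ratio primal-dual algorithm (GRPDA) of Chang and Yang for minimizing $f(Kx)+g(x)$ is a nonexpansive fixed point iteration. Let $\tau,\sigma$ be the step sizes, $\psi>1$ the convex combination parameter and $L=\|K\|$. For coordinatewise separable convex $g$ and arbitrary convex $f$, the iteration is nonexpansive in a suitable norm whenever
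\[
\tau\sigma L^2\le\min\{2,\ \psi(3-\psi)\}.
\]
The norm does not depend on $f$ and $g$, and in general it cannot be Euclidean. The bound is exact for every $\psi$: beyond it, we construct a problem with separable $g$ on which the Lipschitz constant of $N$ iterations grows exponentially in $N$. Without separability, such growth occurs in two dimensions for all $\psi,\tau,\sigma,L$, and we find its exact worst-case exponential rate. In particular, the claim of Chang and Yang that the iteration is $2/3$-averaged on equality constrained and least-squares problems is false. For equality constraints, separable $g$ and $\psi\le2$, the largest relaxation parameter that preserves nonexpansiveness throughout their range $\tau\sigma L^2<\psi$ is $2/\psi$.

\medskip\noindent
\textbf{Keywords} Saddle point problem $\cdot$ primal-dual algorithm $\cdot$ golden ratio $\cdot$ nonexpansive mapping $\cdot$ separable function $\cdot$ lower bound

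\smallskip\noindent
\textbf{Mathematics Subject Classification} 47H09 $\cdot$ 49M29 $\cdot$ 65K10 $\cdot$ 90C25
\end{abstract}

\section{Introduction}

Let $f:\R^p\to(-\infty,+\infty]$ and $g:\R^q\to(-\infty,+\infty]$ be closed proper convex functions, and let $K\in\R^{p\times q}$. We consider the minimization of $f(Kx)+g(x)$ through its saddle point form
\begin{equation}\label{pd}
\min_{x\in\R^q}\max_{y\in\R^p}\ g(x)+\lr{Kx,y}-f^*(y).
\end{equation}
Given $\tau,\sigma>0$, $\psi>1$, a point $(x_0,y_0)$ and $z_0=x_0$, the golden ratio primal-dual algorithm (GRPDA) of Chang and Yang \cite{CY} computes
\begin{equation}\label{grpda}
\left\{\begin{aligned}
z_n&=\tfrac{\psi-1}{\psi}x_{n-1}+\tfrac1\psi z_{n-1},\\
x_n&=\prox_{\tau g}(z_n-\tau K^\top y_{n-1}),\\
y_n&=\prox_{\sigma f^*}(y_{n-1}+\sigma Kx_n).
\end{aligned}\right.
\end{equation}
Its convergence proof compares a trajectory with a solution. Most classical splitting methods have a stronger property: they are nonexpansive, so that any two trajectories can be compared. This property controls the sensitivity to the initial point, and it is the usual route to relaxation steps, last-iterate rates and monotone inclusions. Section 5 of \cite{CY} takes this route for two special choices of $f$. Our aim is to find out how far it can be taken. The answer depends on whether $g$ is separable, a feature that plays no role in the convergence proof.

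\subsection{Notation and assumptions}

We write $\lr{\cdot,\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $f^*$ for the conjugate of $f$, $\iota_C$ for the indicator function of a set $C$, and $\prox_h=(I+\partial h)^{-1}$. The vector of ones is $\one$, $t_+=\max\{t,0\}$, and $\phi=(1+\sqrt5)/2$. For a real number $z$ of either sign, $[0,z]$ is the segment between $0$ and $z$. We call $g$ \emph{separable} if $g(x)=\sum_i g_i(x_i)$ with closed proper convex functions $g_i$ on $\R$. Examples are the $\ell_1$-norm and the indicator functions of boxes and orthants.

Throughout, $L=\|K\|>0$ and
\[
a=1-\frac1\psi,\qquad b=\frac1\psi,\qquad \gamma=\tau\sigma L^2,\qquad
\gamma_*=\gamma_*(\psi)=\min\{2,\ \psi(3-\psi)\}.
\]
Thus $\gamma_*=2$ for $\psi\le2$, $\gamma_*=\psi(3-\psi)$ for $\psi\ge2$, and $\gamma_*>0$ if and only if $\psi<3$.

Scheme \eqref{grpda} reads $(z_{n+1},y_n)=T(z_n,y_{n-1})$, where the \emph{GRPDA mapping} is
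\begin{equation}\label{T}
T(z,y)=\big(bz+ax,\ \prox_{\sigma f^*}(y+\sigma Kx)\big),\qquad x=\prox_{\tau g}(z-\tau K^\top y).
\end{equation}
Every point is a legitimate starting point for $T$, because $(z_1,y_0)=(x_0,y_0)$. From now on we shift the dual index and write $\xi_n=(z_n,y_n)$ and $\xi_{n+1}=T(\xi_n)$. Distances are measured in the norm used in the convergence proof of \cite{CY},
\[
\|(z,y)\|_\psi^2=\frac{\|z\|^2}{a\tau}+\frac{\|y\|^2}{\sigma},
\]
and $\Lip(T^N)$ is the Lipschitz constant of the $N$-fold composition in this norm. All our counterexamples satisfy the standing assumption of \cite{CY}.

\begin{asmp}\label{asmp}
Problem \eqref{pd} has a saddle point, and some point of the relative interior of $\operatorname{dom}g$ is mapped by $K$ into the relative interior of $\operatorname{dom}f$.
\end{asmp}

\subsection{Related results}

The primal-dual algorithm of Chambolle and Pock \cite{CP} is a proximal point method in a weighted Euclidean norm when $\gamma<1$ \cite{HY}. It is therefore nonexpansive for all $f$ and $g$. GRPDA replaces its extrapolation step by the convex combination of Malitsky \cite{M}. Convergence was proved in \cite{CY} for $\gamma<\psi\le\phi$, and in \cite{CY2} for
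\begin{equation}\label{known}
1<\psi<1+\sqrt3,\qquad \gamma<\frac{\psi(2+2\psi-\psi^2)}{1+\psi};
\end{equation}
see also \cite{STV1}. For Malitsky's algorithm for variational inequalities, Soe, Tam and Vetrivel \cite{STV2} recently found the sharp parameter range $(1,3)$. None of these convergence results compares two arbitrary trajectories.

Such a comparison is asserted in \cite[Section 5]{CY}, whose numbering we quote from the arXiv version. For $f=\iota_{\{c\}}$ and $f=\frac12\|\cdot-c\|^2$, the iteration is claimed there to be $2/3$-averaged when $\gamma<\psi\le2$, and relaxation parameters up to $3/2$ are deduced. For general $f$, Chang, Yang, Bai and Cao \cite{CYBC} leave two questions open: whether GRPDA can be analyzed as a fixed point iteration, and whether it extends to composite monotone inclusions. They obtain both properties for a different algorithm, which contains an extrapolation step.

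The closest precedent for our negative results is the work of Attia and Koren \cite{AK} on the exponential sensitivity of Nesterov's method. Like them, we first find an expanding product of matrices and then build a convex function that produces it. In control theory it is also known that arguments proving convergence to an equilibrium need not apply to differences of trajectories \cite{KS}. We use several standard devices: storage functions \cite{W}, the norm of Rota and Strang \cite{RS}, a frequency-domain estimate of the kind that underlies \cite{LRP}, and a symmetrization over time shifts similar to that in \cite{GTD}. We know of no earlier result in which separability makes GRPDA nonexpansive.

\subsection{Contributions}

\begin{itemize}
\item If $g$ is separable and $\gamma\le\gamma_*$, then $T$ is nonexpansive in a norm independent of $f$ and $g$, and $\Lip(T^N)\le\phi^2$ for all $N$ in every dimension (Theorem \ref{thm-suff}). For every $\psi>1$ and every positive $\gamma>\gamma_*$, there is a problem with separable $g$ on which $\Lip(T^N)$ grows exponentially (Theorem \ref{thm-nec}).

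\item For separable $g$ and $\gamma<\gamma_*$, a region that strictly contains \eqref{known}, we deduce convergence and an $\mathcal O(1/\sqrt N)$ bound on the last residual, provided a solution exists. Here $\partial f^*$ may be replaced by any maximal monotone operator (Theorem \ref{thm-conv}).

\item For general $g$, exponential growth occurs in $\R^2$ for all $\psi>1$ and $\gamma>0$. We determine its worst-case exponential rate (Theorem \ref{thm-rate}). If $\partial g$ is replaced by a monotone operator, the iteration can diverge for any choice of parameters (Remark \ref{rem-mono}).

\item The averagedness claim in \cite[Section 5]{CY} fails in every norm (Theorem \ref{thm-special} and Remark \ref{rem-error}). On instances of size $\mathcal O(N)$, exponential growth also occurs for basis pursuit when $\gamma>2$, and for its group version when $\gamma>0$ (Theorem \ref{thm-bp}). For equality constraints, separable $g$ and the range $\gamma<\psi\le2$, the exact limit of nonexpansive relaxation is $2/\psi$ (Theorem \ref{thm-relax}).
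\end{itemize}
The lower bounds on $\Lip(T^N)$ concern sensitivity. They do not contradict the convergence statements of \cite{CY,CY2}.

\subsection{Organization}

Section \ref{sec-pre} reduces the question to a system of quadratic inequalities. Sections \ref{sec-sep} and \ref{sec-nonsep} treat separable and general $g$, respectively. Section \ref{sec-special} returns to the two special cases of \cite{CY}, and Section \ref{sec-concl} lists what remains open.

\section{Preliminaries}\label{sec-pre}

Dividing $x$ and $z$ by $\sqrt\tau$ and $y$ by $\sqrt\sigma$ replaces $(g,f^*,K)$ by $(g(\sqrt\tau\,\cdot),f^*(\sqrt\sigma\,\cdot),\sqrt{\tau\sigma}K)$ and both step sizes by $1$. It preserves separability and $\Lip(T^N)$. In this section, and in proofs unless $\tau$ and $\sigma$ are displayed, we therefore take
\[
\tau=\sigma=1,\qquad L=\sqrt\gamma .
\]
Under this scaling, the choice $f=\frac12\|\cdot\|^2$ becomes $f^*=\frac\nu2\|\cdot\|^2$, where $\nu$ is the original $\sigma$. The choice $f=\iota_{\{0\}}$ corresponds to $\nu=0$.

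\begin{defn}
For a sequence $(z_n,y_n,x_n)_{n\ge0}$ with $z_{n+1}=bz_n+ax_n$, put
\[
\xi_n=(z_n,y_n),\qquad w_n=K^\top y_n,\qquad u_n=z_n-w_n-x_n,\qquad v_n=y_n+Kx_n-y_{n+1}.
\]
The sequence is \emph{admissible} if
\begin{equation}\label{adm}
\lr{x_n,u_n}\ge0\quad\text{and}\quad\lr{y_{n+1},v_n}\ge0\qquad\text{for all }n.
\end{equation}
It is \emph{coordinatewise admissible} if, in addition, $x_{n,i}u_{n,i}\ge0$ for all $n$ and $i$.
\end{defn}

In this notation, trajectories of GRPDA are characterized by $u_n\in\partial g(x_n)$ and $v_n\in\partial f^*(y_{n+1})$. The next two facts follow from monotonicity of subdifferentials and equivalence of norms, respectively.

\begin{fact}\label{fact-diff}
The difference of two trajectories is admissible. It is coordinatewise admissible if $g$ is separable.
\end{fact}

\begin{fact}\label{fact-norm}
If $T$ is nonexpansive in some norm, then $\sup_N\Lip(T^N)<\infty$.
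\end{fact}

We need a converse of Fact \ref{fact-diff}. The idea is to take a trajectory of a quadratic problem and to modify the functions near each of its points.

\begin{lem}\label{lem-interp}
Let $\mu>0$, $\theta\in(0,1)$ and $0\ne e\in\R^d$. Let $X_n,U_n\in\R^d$ satisfy $\lr{X_n,U_n}\ge0$ for all $n\ge0$. Then there are numbers $\epsilon_n>0$ and a Lipschitz convex function $h:\R^d\to\R$ such that
\[
\mu\theta^ne+\epsilon U_n\in\partial h(\theta^ne+\epsilon X_n)\qquad\text{for all }n\ge0\text{ and }0\le\epsilon\le\epsilon_n.
\]
\end{lem}

\begin{proof}
After dividing $U_n$ and $h$ by $\mu$, we may assume $\mu=1$. Put $e_n=\theta^ne$ and choose $\epsilon_n>0$ with $\epsilon_n\max\{\|X_n\|,\|U_n\|\}\le(1-\theta)\|e_n\|/5$. Let $h$ be the supremum, over $n\ge0$ and $0\le\epsilon\le\epsilon_n$, of the affine functions
\[
\ell_{n,\epsilon}(x)=\lr{e_n,x}-\tfrac12\|e_n\|^2+\epsilon\lr{U_n,x-e_n}-\tfrac{\epsilon^2}2\lr{X_n,U_n}.
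\]
Their coefficients are bounded, so $h$ is finite, convex and Lipschitz. It suffices to show that $\ell_{m,\epsilon'}$ attains the supremum at $x=e_m+\epsilon'X_m$. For $n=m$,
\[
\ell_{m,\epsilon'}(x)-\ell_{m,\epsilon}(x)=\tfrac12(\epsilon-\epsilon')^2\lr{X_m,U_m}\ge0.
\]
For $n\ne m$, let $D=\|e_n-e_m\|\ge(1-\theta)\max\{\|e_n\|,\|e_m\|\}$. Both $\epsilon'X_m$ and $\epsilon U_n$ have norm at most $D/5$. Hence
\[
\ell_{m,\epsilon'}(x)-\ell_{n,\epsilon}(x)
\ge\tfrac12D^2+\epsilon'\lr{e_m-e_n,X_m}-\epsilon\lr{U_n,x-e_n}
\ge\big(\tfrac12-\tfrac15-\tfrac6{25}\big)D^2>0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem-real}
Let $K=LI$ on $\R^d$, and let an admissible sequence with $\xi_0\ne0$ be given. Then there is a problem with this $K$ and a finite Lipschitz $g$, satisfying Assumption \ref{asmp}, such that
\[
\Lip(T^N)\ge\|\xi_N\|_\psi/\|\xi_0\|_\psi\qquad\text{for all }N.
\]
If the sequence is coordinatewise admissible, $g$ can be taken separable. If $v_n=\nu y_{n+1}$ for all $n$ and some $\nu\in[0,\psi-1)$, one can take $f^*=\frac\nu2\|\cdot\|^2$.
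\end{lem}

\begin{proof}
If no $\nu$ is prescribed, fix any $\nu\in(0,\psi-1)$. Choose $\theta\in(b,1/(1+\nu))$ and set
\[
\bar x_n=\theta^n\one,\qquad \bar z_n=\frac{a}{\theta-b}\,\bar x_n,\qquad \bar y_n=-\frac{L}{1-(1+\nu)\theta}\,\bar x_n.
\]
Then $\bar z_{n+1}=b\bar z_n+a\bar x_n$, $\bar v_n=\nu\bar y_{n+1}$ and $\bar u_n=\mu\bar x_n$, where
\[
\mu=\frac{1-\theta}{\theta-b}+\frac{\gamma}{1-(1+\nu)\theta}>0.
\]
Obtain $g$ from Lemma \ref{lem-interp} with $e=\one$ and $(X_n,U_n)=(x_n,u_n)$. In the coordinatewise case, apply the lemma to each coordinate and add the resulting functions. Unless $f^*$ is the prescribed quadratic, obtain it from the same lemma with $\nu$ in place of $\mu$, $e=\bar y_1$ and $(X_n,U_n)=(y_{n+1},v_n)$.

Fix $N$. For all sufficiently small $\epsilon\ge0$, the sequence $(\bar z_n,\bar y_n,\bar x_n)+\epsilon(z_n,y_n,x_n)$ satisfies both subgradient inclusions for $n<N$. Therefore
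\[
T^N(\bar\xi_0+\epsilon\xi_0)-T^N(\bar\xi_0)=\epsilon\xi_N .
\]
Subdifferentials have closed graphs, so $0\in\partial g(0)$ and $0\in\partial f^*(0)$, and the origin is a saddle point. The rest of Assumption \ref{asmp} holds because $g$ is finite and $K$ is invertible.
\end{proof}

One problem serves all $N$ in Lemma \ref{lem-real}, and the sensitive trajectory $\bar\xi_n$ converges linearly to a solution.

\section{GRPDA with separable $g$}\label{sec-sep}

In this section we show that $\gamma\le\gamma_*$ is sufficient for nonexpansiveness, and then that it cannot be weakened.

\subsection{Nonexpansiveness}

The proof rests on the following piecewise quadratic function of two real variables:
\begin{equation}\label{V}
V(z,w)=\max_{t\in[0,z]}\Big\{\frac{2zt-t^2}{2a}-tw\Big\}.
\end{equation}
Taking $t=\operatorname{sign}(z)(|z|-a|w|)_+$ gives a lower bound, and dropping the constraint on $t$ gives an upper bound:
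\begin{equation}\label{Vbounds}
\frac{(|z|-a|w|)_+^2}{2a}\le V(z,w)\le\frac{(z-aw)^2}{2a}.
\end{equation}

\begin{lem}\label{lem-key}
Let $1<\psi<3$. Let $z,w,x\in\R$ satisfy $x(z-w-x)\ge0$, and put $z^+=bz+ax$. Then, for every $w^+\in\R$,
\begin{equation}\label{key}
V(z^+,w^+)+xw^+\le V(z,w)+\frac{(w^+-w)^2}{2\gamma_*}.
\end{equation}
\end{lem}

\begin{proof}
Writing $t=\theta z$ with $\theta\in[0,1]$ in \eqref{V} shows that $V(\cdot,w)$ is a maximum of convex quadratics. The left side of \eqref{key} is thus convex in $x$. The hypothesis says that $x\in[0,z-w]$, so it suffices to treat $x=0$ and $x=z-w$.

By Young's inequality, $(x-t)(w^+-w)\le\frac{\gamma_*}2(x-t)^2+\frac1{2\gamma_*}(w^+-w)^2$. It is therefore enough to prove
\[
G(t):=\frac{2z^+t-t^2}{2a}+(x-t)w+\frac{\gamma_*}2(x-t)^2\le V(z,w)\qquad\text{for all }t\in[0,z^+].
\]
If $x=0$, then $t\in[0,bz]\subseteq[0,z]$, so $\frac{\gamma_*}2t^2\le t^2\le zt$. Hence
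\[
G(t)=\frac{2zt-t^2}{2a}-tw-zt+\frac{\gamma_*}2t^2\le V(z,w).
\]
Now let $x=z-w$, so that $z^+=z-aw$. Put $\delta=z^+-t\in[0,z^+]$. Then $x-t=\delta-bw$ and
\begin{equation}\label{G}
G(t)=\frac{(z^+)^2-\delta^2}{2a}+(\delta-bw)w+\frac{\gamma_*}2(\delta-bw)^2.
\end{equation}
The choice $t=z$ in \eqref{V} gives
\begin{equation}\label{V1}
V(z,w)\ge\frac{z^2}{2a}-zw=\frac{(z^+)^2-a^2w^2}{2a}.
\end{equation}
We distinguish two ranges of $\psi$.
\begin{itemize}
\item Case (i): $\psi\le2$. Here $\gamma_*=2$ and $a\le\frac12$, and \eqref{G} can be rearranged as
\[
G(t)=\frac{(z^+)^2-a^2w^2}{2a}-\Big(\frac1{2a}-1\Big)(\delta+aw)^2.
\]
The claim follows from \eqref{V1}.

\item Case (ii): $2<\psi<3$. Here $b^2\gamma_*=2b-a$, $1-b\gamma_*=\psi-2$ and $1-a\gamma_*=(\psi-2)^2$. So \eqref{G} becomes
\[
G(t)=\frac{(z^+)^2-\big(aw-(\psi-2)\delta\big)^2}{2a}.
\]
If $wz^+\le0$, then $w\delta\le0$. The subtracted square is then at least $a^2w^2$, and \eqref{V1} applies. If $wz^+>0$, then $z^+\in[0,z]$, because $z=z^++aw$. Using $z^+$ as the candidate in \eqref{V} gives $V(z,w)\ge(z^+)^2/(2a)\ge G(t)$.\qedhere
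\end{itemize}
\end{proof}

We can now sum \eqref{key} over the coordinates.

\begin{thm}\label{thm-suff}
Let $\psi>1$ and $\tau\sigma L^2\le\min\{2,\psi(3-\psi)\}$. There is a norm $\|\cdot\|_\star$, depending only on $K,\psi,\tau,\sigma$, such that
\[
\|\cdot\|_\psi\le\|\cdot\|_\star\le\phi^2\|\cdot\|_\psi
\]
and $T$ is nonexpansive in $\|\cdot\|_\star$ for every separable $g$ and every closed proper convex $f$. In particular, $\Lip(T^N)\le\phi^2$ for all $N$.
\end{thm}

\begin{proof}
Define
\[
E(z,y)=\|y\|^2+2\sum_{i=1}^qV\big(z_i,(K^\top y)_i\big),
\]
and consider a coordinatewise admissible sequence. The second inequality in \eqref{adm} is equivalent to
\begin{equation}\label{dual}
\|y_{n+1}\|^2-\|y_n\|^2+\|y_{n+1}-y_n\|^2\le2\lr{x_n,w_{n+1}}.
\end{equation}
Apply Lemma \ref{lem-key} in each coordinate with $w^+=w_{n+1,i}$, multiply by $2$, sum, and add \eqref{dual}. Since $\|w_{n+1}-w_n\|^2\le\gamma\|y_{n+1}-y_n\|^2$, we obtain
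\begin{equation}\label{descent}
E(\xi_{n+1})+\Big(1-\frac\gamma{\gamma_*}\Big)\|y_{n+1}-y_n\|^2\le E(\xi_n).
\end{equation}

Next we compare $E$ with the norm. Put $Z=\|z\|/\sqrt a$ and $Y=\|y\|$. In both cases of the preceding proof $a\gamma_*\le1$, so $\sqrt a\|K^\top y\|\le Y$. By \eqref{Vbounds} and the triangle inequality,
\[
Y^2+(Z-Y)_+^2\le E(z,y)\le Y^2+(Z+Y)^2.
\]
The forms $Y^2+(Z\pm Y)^2$ have eigenvalues $\phi^{2}$ and $\phi^{-2}$. If $Z\le Y$, then $Y^2\ge\frac12(Z^2+Y^2)$. Hence $\phi^{-2}\|\xi\|_\psi^2\le E(\xi)\le\phi^2\|\xi\|_\psi^2$ for all $\xi$, and \eqref{descent} gives
\begin{equation}\label{bound}
\|\xi_N\|_\psi\le\phi^2\|\xi_0\|_\psi .
\end{equation}

Finally, let $\mathcal M$ be the set of linear maps
\[
(z,y)\mapsto\big(bz+ax,\ Q(y+Kx)\big),\qquad x=J(z-K^\top y),
\]
where $J$ is diagonal, $Q$ is symmetric, and both have eigenvalues in $[0,1]$. Applying members of $\mathcal M$ successively produces a coordinatewise admissible sequence. Following \cite{RS}, set
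\[
\|\xi\|_\star=\sup\{\|M_k\cdots M_1\xi\|_\psi:\ k\ge0,\ M_1,\dots,M_k\in\mathcal M\}.
\]
By \eqref{bound}, this is a norm with the stated bounds. Every $M\in\mathcal M$ is nonexpansive in it.

Whenever $\lr{r',r-r'}\ge0$, there is a symmetric $Q$ with eigenvalues in $[0,1]$ and $Qr=r'$. Indeed, take $Q=0$ if $r'=0$, and $Q=r'r'^\top/\lr{r',r}$ otherwise. By Fact \ref{fact-diff}, this applies to the dual difference and to each coordinate of the primal difference of two trajectories. Thus, for any $\xi,\xi'$, there is $M\in\mathcal M$ with $T(\xi)-T(\xi')=M(\xi-\xi')$.
\end{proof}

\begin{rem}\label{rem-noneuclid}
The norm cannot in general come from an inner product, however small the step sizes are. Take $p=q=1$, $K=L$ and $f=\iota_{\{0\}}$. For $g=\iota_{\{0\}}$ we have $T(t,1)=(bt,1)$. Letting $t\to0$ from both sides shows that this linear map can be nonexpansive for an inner product only if $(1,0)$ and $(0,1)$ are orthogonal. For $g=0$, the linear map $T$ sends $(1,0)$ to $(1,\sigma L)$, which is then strictly longer.
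\end{rem}

\subsection{Sharpness of the step size condition}

The two branches of $\gamma_*$ come from two different examples. In the first, the primal difference vanishes except at isolated iterations. In the second, it is active over long stretches, which are staggered across the coordinates.

\begin{thm}\label{thm-nec}
Let $\psi>1$ and $\tau,\sigma,L>0$ satisfy $\tau\sigma L^2>\min\{2,\psi(3-\psi)\}$. Then there are constants $C>0$, $s>1$ and a problem satisfying Assumption \ref{asmp}, with $K=LI$ and $g$ separable and Lipschitz, such that
\[
\Lip(T^N)\ge Cs^N\qquad\text{for all }N.
\]
Hence $T$ is not nonexpansive in any norm. If $\tau\sigma L^2>2$, one can take $p=q=1$ and $f=\iota_{\{0\}}$.
\end{thm}

\begin{proof}
By Lemma \ref{lem-real} and Fact \ref{fact-norm}, it suffices to construct a coordinatewise admissible sequence that grows exponentially.

\emph{Case (i): $\gamma>2$.} Work in dimension one with $v_n=0$, so that $w_{n+1}=w_n+\gamma x_n$. The choices $x_n=0$ and $x_n=z_n-w_n$ both give $x_nu_n=0$. They act on $(z_n,w_n)$ by
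\[
M_0=\begin{pmatrix}b&0\\0&1\end{pmatrix}\qquad\text{and}\qquad
M_1=\begin{pmatrix}1&-a\\ \gamma&1-\gamma\end{pmatrix}.
\]
As $\ell\to\infty$, the eigenvalues of $M_0^\ell M_1$ tend to $0$ and $1-\gamma<-1$. Fix $\ell$ such that one of them is real and less than $-1$. Starting from its eigenvector and repeating these $\ell+1$ steps periodically gives the required sequence.

\emph{Case (ii): $\psi(3-\psi)<\gamma\le2$.} Then $\psi>2$, and $\theta:=1-b\gamma$ lies in $(0,1)$. We first construct real numbers $z_n,w_n,x_n$ with
\begin{equation}\label{scalar}
z_{n+1}=bz_n+ax_n,\qquad x_n(z_n-w_n-x_n)\ge0
\end{equation}
for $0\le n<m$, such that
\begin{equation}\label{gain}
z_0=z_m=0,\qquad w_m=-w_0\ne0,\qquad
\Gamma:=\sum_{n=0}^{m-1}\Big[x_nw_{n+1}-\frac{(w_{n+1}-w_n)^2}{2\gamma}\Big]>0.
\end{equation}

Let $z_0=0$, let $w_n=\theta^n-\theta^{k-n}$ for $0\le n\le k$, and let $x_n=z_n-w_n$ for $n<k$. Then $z_n=-a\sum_{j<n}w_j$ for $n\le k$, and $x_n=z_{n+1}-bw_n$ for $n<k$. Since $\sum_{n=0}^kw_n=0$, we have $z_k=aw_k$ and
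\[
\sum_{n=1}^kz_nw_n=-a\sum_{0\le j<n\le k}w_jw_n=\frac a2\sum_{n=0}^kw_n^2.
\]
The first $k$ terms of $\Gamma$ therefore add up to
\[
\frac a2\sum_{n=0}^kw_n^2-b\sum_{n=0}^{k-1}w_nw_{n+1}-\frac1{2\gamma}\sum_{n=0}^{k-1}(w_{n+1}-w_n)^2.
\]
As $k\to\infty$, this tends to
\[
\frac{a-2b\theta-(1-\theta)^2/\gamma}{1-\theta^2}=\frac{b^2\big(\gamma-\psi(3-\psi)\big)}{1-\theta^2}>0.
\]
Fix $k$ for which the sum is positive.

Now keep $w_n=w_k=-w_0$ for $\ell+1$ further steps, and let $m=k+\ell+1$. In the first $\ell$ of them take $x_n=0$, so that $z_{m-1}=ab^\ell w_k$. In the last take $x_{m-1}=-b^{\ell+1}w_k$. Then $z_m=0$ and
\[
x_{m-1}(z_{m-1}-w_{m-1}-x_{m-1})=b^{\ell+1}(1-b^\ell)w_k^2\ge0.
\]
These steps contribute $-b^{\ell+1}w_k^2$ to $\Gamma$, so \eqref{gain} holds for large $\ell$. Because $w_m^2=w_0^2$, we can also write
\[
\Gamma=\sum_{n=0}^{m-1}R_n,\qquad R_n:=w_{n+1}\Big(x_n-\frac{w_{n+1}-w_n}{\gamma}\Big).
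\]

For $s>1$, change $w_m$ to $-s^mw_0$ and extend the sequence by
\[
(z_{n+m},w_{n+m},x_{n+m})=-s^m(z_n,w_n,x_n).
\]
Then \eqref{scalar} holds for all $n\ge0$, and $s^{-2n}R_n$ has period $m$. The sum $\Gamma(s)=\sum_{n<m}s^{-2n}R_n$ is continuous in $s$, and $\Gamma(1)=\Gamma$. Fix $s>1$ with $\Gamma(s)>0$.

Define vectors in $\R^m$ by
\[
(\mathbf z_{n,i},\mathbf y_{n,i},\mathbf x_{n,i})=s^{-i}\big(z_{n+i},\ w_{n+i}/L,\ x_{n+i}\big),\qquad 0\le i<m,
\]
and take $K=LI$. The primal conditions hold in each coordinate by \eqref{scalar}. The dual condition holds because
\[
\lr{\mathbf y_{n+1},\ \mathbf y_n+L\mathbf x_n-\mathbf y_{n+1}}=\sum_{i=0}^{m-1}s^{-2i}R_{n+i}=s^{2n}\Gamma(s)>0.
\]
The same periodicity gives $\|(\mathbf z_n,\mathbf y_n)\|_\psi=s^n\|(\mathbf z_0,\mathbf y_0)\|_\psi>0$.
\end{proof}

\subsection{Convergence and last-iterate rate}

The proof of Theorem \ref{thm-suff} uses only the monotonicity of $\partial f^*$. It therefore remains valid if $\prox_{\sigma f^*}$ is replaced by the resolvent of any maximal monotone operator. The same is true of the next result.

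\begin{thm}\label{thm-conv}
Let $g$ be separable, let $\gamma<\gamma_*$, and suppose that $T$ has a fixed point $\bar\xi$. Then $T^N(\xi)$ converges to a fixed point for every $\xi$, and
\[
\|T^{N+1}(\xi)-T^N(\xi)\|_\psi\le\frac{C\|\xi-\bar\xi\|_\psi}{\sqrt{N+1}},
\]
where $C$ depends only on $\psi$ and $\gamma$.
\end{thm}

\begin{proof}
Let $(z_n,y_n,x_n)$ be the difference between the trajectory from $\xi$ and the constant trajectory at $\bar\xi=(\bar x,\bar y)$. Put $D=\|\xi-\bar\xi\|_\psi$ and $d_n=x_n-z_n=(z_{n+1}-z_n)/a$. All implied constants below depend only on $\psi$ and $\gamma$. By \eqref{descent} and \eqref{bound}, the vectors $z_n,y_n,d_n$ are $\mathcal O(D)$, and $\sum_n\|y_{n+1}-y_n\|^2=\mathcal O(D^2)$.

The function $h(x)=g(\bar x+x)-g(\bar x)+\lr{K^\top\bar y,x}$ is nonnegative, vanishes at $0$, and satisfies $u_n\in\partial h(x_n)$. As in \cite[Lemma 3.1]{CY}, two subgradient inequalities give
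\[
0\le h(x_n)\le\lr{u_{n+1},x_{n+1}}-\lr{u_n,x_{n+1}-x_n}.
\]
Since $u_n=-d_n-w_n$ and $x_{n+1}-x_n=d_{n+1}-bd_n$, this yields
\[
\lr{d_{n+1},x_{n+1}}+\lr{x_n,w_{n+1}}\le\lr{d_n-(w_{n+1}-w_n),\ d_{n+1}-bd_n}.
\]
Multiply by $2$ and use \eqref{dual}, together with
\[
2\lr{d_{n+1},x_{n+1}}=\frac{\|z_{n+2}\|^2-\|z_{n+1}\|^2}{a}+(1+b)\|d_{n+1}\|^2
\]
and $2\lr{d_n,d_{n+1}}\le\|d_n\|^2+\|d_{n+1}\|^2$. With $e_n=\|z_{n+1}\|^2/a+\|y_n\|^2+b\|d_n\|^2$, the result is
\[
(3b-1)\|d_n\|^2\le e_n-e_{n+1}+2L\|y_{n+1}-y_n\|\big(\|d_n\|+\|d_{n+1}\|\big).
\]
As $3b>1$, summation and Young's inequality give $\sum_n\|d_n\|^2=\mathcal O(D^2)$. Thus $\sum_n\|\xi_{n+1}-\xi_n\|_\psi^2=\mathcal O(D^2)$.

By Theorem \ref{thm-suff}, $\|\xi_{N+1}-\xi_N\|_\psi\le\phi^2\|\xi_{n+1}-\xi_n\|_\psi$ for all $n\le N$, and the rate follows. The trajectory is bounded, and each of its cluster points is a fixed point. Applying $\Lip(T^N)\le\phi^2$ at one such point shows that the whole trajectory converges to it.
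\end{proof}

\section{GRPDA with general $g$}\label{sec-nonsep}

We now show that no step size condition ensures nonexpansiveness once $g$ may couple two coordinates. For $\lambda\in\C$ with $|\lambda|\ge1$, let
\[
\alpha(\lambda)=\re\frac{\lambda-1}{\lambda-b},\qquad \beta(\lambda)=|\lambda|^2-\re\lambda,
\]
and define
\begin{equation}\label{r}
r(\psi,\gamma)=\max\big\{|\lambda|:\ |\lambda|\ge1,\ \ 2\alpha(\lambda)\beta(\lambda)\le\gamma(|\lambda|-\re\lambda)\big\}.
\end{equation}
The maximum exists. The set of feasible $\lambda$ is closed and contains $1$, and it is bounded because $\alpha(\lambda)\to1$ as $|\lambda|\to\infty$.

\begin{thm}\label{thm-rate}
Let $\psi>1$ and $\tau,\sigma,L>0$ be arbitrary, and let $r=r(\psi,\gamma)$.
\begin{enumerate}
\item[(i)] We have $r>1$. There is a problem satisfying Assumption \ref{asmp}, with $p=q=2$ and $K=LI$, such that $\Lip(T^N)\ge r^N$ for all $N$.
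\item[(ii)] For every $s>r$ there is $C=C(\psi,\gamma,s)$ such that $\Lip(T^N)\le Cs^N$ for all $N$ and all problems with $\|K\|=L$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) At $\lambda=e^{\mathrm i\omega}$, the constraint in \eqref{r} reads $(1-\cos\omega)(2\alpha(\lambda)-\gamma)\le0$. Since $\alpha(1)=0$, it holds strictly for small $\omega\ne0$. It therefore holds at nearby points outside the unit circle, and $r>1$.

Identify $\R^2$ with $\C$. For $|\lambda|>1$ and $Y\in\C$, consider
\begin{equation}\label{spiral}
x_n=\lambda^n,\qquad z_n=\frac{a\lambda^n}{\lambda-b},\qquad y_n=Y\lambda^n.
\end{equation}
Then $z_{n+1}=bz_n+ax_n$, $\|\xi_n\|_\psi=|\lambda|^n\|\xi_0\|_\psi$, and
\begin{equation}\label{spiral2}
\begin{aligned}
\lr{x_n,u_n}&=-|\lambda|^{2n}\big(\alpha(\lambda)+L\re Y\big),\\
\lr{y_{n+1},v_n}&=|\lambda|^{2n}\big(L\re(\lambda Y)-\beta(\lambda)|Y|^2\big).
\end{aligned}
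\end{equation}
Take a maximizer $\lambda$ in \eqref{r} and $Y=L(\bar\lambda-|\lambda|)/(2\beta(\lambda))$. The second quantity in \eqref{spiral2} is then zero, and the first is nonnegative by the constraint in \eqref{r}. Lemma \ref{lem-real} completes the proof of (i).

(ii) Fix $N$ and an admissible sequence. For $n\ge N$, redefine $x_n=0$, $y_{n+1}=0$ and $z_{n+1}=bz_n$. This preserves admissibility and $\xi_N$. Extend the sequence to negative indices by zero, except that $x_{-1}=z_0/a$. The recursion for $z_n$ now holds for all integers $n$, and \eqref{adm} can fail only at $n=-1$. Hence
\[
S:=-\sum_{n\in\mathbb Z}s^{-2n}\Big(\lr{x_n,u_n}+\frac1s\lr{y_{n+1},v_n}\Big)\le C_1\|\xi_0\|_\psi^2,
\]
with $C_1=C_1(\psi,\gamma,s)$. Let $\hat x=\sum_nx_n\lambda^{-n}$ and $\hat y=\sum_ny_n\lambda^{-n}$. The corresponding transforms of $u_n$, $y_{n+1}$ and $v_n$ are
\[
-\frac{\lambda-1}{\lambda-b}\,\hat x-K^\top\hat y,\qquad \lambda\hat y,\qquad K\hat x-(\lambda-1)\hat y.
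\]
By Parseval's identity, $S$ is the mean over the circle $|\lambda|=s$ of
\[
\alpha(\lambda)\|\hat x\|^2+\frac{\beta(\lambda)}s\|\hat y\|^2-\re\big\langle(\lambda/s-1)\hat y,\ K\hat x\big\rangle .
\]
On this circle $\beta>0$. Since $s>r$, we also have
\[
\frac{4\alpha(\lambda)\beta(\lambda)}s>\frac{2\gamma(s-\re\lambda)}s=\gamma\Big|\frac\lambda s-1\Big|^2.
\]
By the Cauchy--Schwarz inequality and compactness, the integrand is at least $\kappa(\|\hat x\|^2+\|\hat y\|^2)$ for some $\kappa=\kappa(\psi,\gamma,s)>0$. Therefore
\[
\kappa\sum_ns^{-2n}\big(\|x_n\|^2+\|y_n\|^2\big)\le C_1\|\xi_0\|_\psi^2.
\]
Together with $z_N=a\sum_{n<N}b^{N-1-n}x_n$, this gives $\|\xi_N\|_\psi\le Cs^N\|\xi_0\|_\psi$. Now apply Fact \ref{fact-diff}.
\end{proof}

\section{GRPDA for two special cases}\label{sec-special}

This section concerns the cases $f=\iota_{\{c\}}$ and $f=\frac12\|\cdot-c\|^2$ of \cite[Section 5]{CY}, in which $\prox_{\sigma f^*}$ is affine.

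\subsection{The fixed point mapping is not averaged}

\begin{thm}\label{thm-special}
Let $\psi>1$ and $\tau,\sigma,L>0$ be arbitrary, and put $\varepsilon=\min\{1,a^2\gamma/9\}$. For $p=q=2$, $K=LI$ and $f=\iota_{\{0\}}$, there is a Lipschitz convex $g$ such that Assumption \ref{asmp} holds and
\[
\Lip(T^N)\ge(1+\varepsilon)^{N/2}\qquad\text{for all }N.
\]
The same is true for $f=\frac12\|\cdot\|^2$, provided $\sigma$ is below a positive bound that depends only on $\psi$ and $\gamma$.
\end{thm}

\begin{proof}
Let $\lambda=1-\varepsilon+\mathrm i\sqrt{3\varepsilon-\varepsilon^2}$. Then
\begin{equation}\label{lambda}
|\lambda|^2=1+\varepsilon,\qquad \re\frac1{\lambda-1}=-\frac13,\qquad
0<\alpha(\lambda)=\frac{(2+b)\varepsilon}{a^2+(1+2b)\varepsilon}<\frac\gamma3.
\end{equation}
In \eqref{spiral} take $Y=L/((1+\nu)\lambda-1)$, so that $v_n=\nu y_{n+1}$. For $\nu=0$, \eqref{spiral2} gives
\[
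\lr{x_n,u_n}=|\lambda|^{2n}\big(\gamma/3-\alpha(\lambda)\big)>0.
\]
By continuity the sign persists for all small $\nu>0$. Apply Lemma \ref{lem-real}, recalling that $\nu$ is the original $\sigma$ in the least-squares case.
\end{proof}

\begin{rem}\label{rem-error}
In \cite{CY} the iteration is written as a mapping of three variables, $\mathbb G(z,x,y)=(\tilde z,\tilde x,\tilde y)$, where
\[
(\tilde z,\tilde y)=\Pi(z,x,y):=\big(bz+ax,\ \prox_{\sigma f^*}(y+\sigma Kx)\big),\qquad
\tilde x=\prox_{\tau g}(\tilde z-\tau K^\top\tilde y).
\]
In both special cases $\Pi$ is affine and onto, and $\Pi\circ\mathbb G=T\circ\Pi$. If $\mathbb G$ were nonexpansive in some norm, an affine right inverse of $\Pi$ would give $\sup_N\Lip(T^N)<\infty$. Theorem \ref{thm-special} thus refutes the claim that $\mathbb G$ is $2/3$-averaged.

The error lies in \cite[Theorem 5.1]{CY}, which infers that a matrix is firmly nonexpansive from its eigenvalues alone. That inference is not valid for nonnormal matrices. For $\psi<2$ the failure can be seen directly, since the matrix in question maps $(z,0,0)$ to $(z/\psi,z/\psi,0)$.
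\end{rem}

\begin{rem}\label{rem-mono}
For $\nu=0$, the sequence in the proof satisfies $u_n=\zeta x_n$ with a fixed $\zeta\in\C$ and $\re\zeta>0$. Multiplication by $\zeta$ is a strongly monotone linear operator $A$ on $\R^2$. The sequence is therefore an unbounded trajectory of \eqref{T} with $\prox_g$ replaced by $(I+A)^{-1}$, although the origin is a fixed point. So no choice of $\psi,\tau,\sigma$ makes GRPDA converge on all composite monotone inclusions. This answers the question in \cite{CYBC} in the negative, while Theorem \ref{thm-conv} gives a positive answer when the averaged block is separable.
\end{rem}

\subsection{Basis pursuit}

The functions produced by Lemma \ref{lem-real} are artificial. The same growth occurs for standard regularizers if the instance may depend on $N$. Consider
\begin{equation}\label{bp}
\min\big\{\|x'\|+\|x''\|_1:\ Kx=c\big\},\qquad x=(x',x'')\in\R^d\times\R^{dN}.
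\end{equation}
For $d=1$ this is basis pursuit. For $d=2$ it is its group version, with a single group of two variables.

\begin{thm}\label{thm-bp}
Let $\psi>1$ and $\tau,\sigma,L>0$. Let $d=2$, or let $d=1$ and $\tau\sigma L^2>2$. There are $C>0$ and $s>1$ such that, for every $N\ge1$, some instance of \eqref{bp} with an invertible $K$ of norm at most $L$ has $\Lip(T^N)\ge Cs^N$.
\end{thm}

\begin{proof}
The scaling to $\tau=\sigma=1$ multiplies the objective by a constant. Since the objective is homogeneous, a common rescaling of $x,z,y,c$ removes this constant without changing $\Lip(T^N)$.

There are $\gamma'<\gamma$ and an exponentially growing admissible sequence in $\R^d$, for the matrix $\sqrt{\gamma'}I$, such that $v_n=0$ and $x_n=J_n(z_n-w_n)$, with $J_n$ as follows. For $d=1$, use Case (i) of Theorem \ref{thm-nec} with $\gamma'\in(2,\gamma)$; then $J_n\in\{0,1\}$. For $d=2$, use $\lambda$ from \eqref{lambda}, $\gamma'=3\alpha(\lambda)$ and $Y=\sqrt{\gamma'}/(\lambda-1)$ in \eqref{spiral}. Then $\lr{x_n,u_n}=0$, and $J_n$ is the orthogonal projection onto $\R x_n$.

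Let $P=\prox_{\|\cdot\|}$ on $\R^d$, which is smooth off the unit sphere. Each $J_n$ is a limit of Jacobians of $P$. Indeed, $P'(0)=0$, and $P'(te)=ee^\top+(1-1/t)(I-ee^\top)$ for $\|e\|=1$ and $t>1$. Hence, with $C>0$ and $s>1$ independent of $N$, we can choose points $r_0,\dots,r_{N-1}$ off the unit sphere such that the composition of the maps
\begin{equation}\label{prod}
(z,w)\mapsto\big(bz+aP'(r_n)(z-w),\ w+\gamma'P'(r_n)(z-w)\big),\qquad n=0,\dots,N-1,
\end{equation}
has operator norm greater than $Cs^N$ for the norm $(\|z\|^2/a+\|w\|^2/\gamma')^{1/2}$.

We use the variables $x''$ to steer the argument of $P$ through these points. Pick distinct $\gamma_1,\dots,\gamma_N\in(0,\gamma')$ and put
\[
D=\operatorname{diag}(\gamma_1I_d,\dots,\gamma_NI_d),\qquad B=(I_d\ \cdots\ I_d),\qquad
H_\epsilon=\begin{pmatrix}\gamma'I_d&\epsilon B\\ \epsilon B^\top&D\end{pmatrix}.
\]
For small $\epsilon>0$, the matrix $K=H_\epsilon^{1/2}$ is positive definite and $\|K\|^2\le\gamma$. Let $c=K(0,R\one/\epsilon)$, with $R$ to be chosen. Split $z$ and $w=Ky$ in the same way as $x$, and substitute
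\[
z''=(R\one+Z)/\epsilon,\qquad w''=-\one+W/\epsilon,\qquad X=Z-W.
\]
As long as $\|X\|_\infty<R$, soft thresholding gives $x''=(R\one+X)/\epsilon$, and one iteration reads
\begin{equation}\label{forced}
\begin{gathered}
x'=P(z'-w'),\qquad (z')^+=bz'+ax',\qquad (w')^+=w'+\gamma'x'+BX,\\
Z^+=Z-aW,\qquad W^+=W+DX+\epsilon^2B^\top x'.
\end{gathered}
\end{equation}

Consider \eqref{forced} with $\epsilon=0$ and $W_0=0$. By induction, for $n\ge1$ the vectors $W_n$ and $Z_n$ are obtained from $Z_0$ by polynomials in $D$ of degree exactly $n$ and at most $n-1$, respectively. Thus $X_n=\pi_n(D)Z_0$ with $\deg\pi_n=n$ for all $n\ge0$. The matrix $(\pi_n(\gamma_j))_{0\le n<N,\,1\le j\le N}$ is invertible, so $BX_0,\dots,BX_{N-1}$ can be prescribed freely through $Z_0$. Take $z'_0=0$ and $w'_0=-r_0$, and prescribe these vectors so that $z'_n-w'_n=r_n$ for all $n<N$. Then fix $R>\max_{n<N}\|X_n\|_\infty$.

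With $Z_0$ and $W_0$ fixed, $(z'_N,w'_N)$ is a smooth function of $(z'_0,w'_0,\epsilon)$ near $(0,-r_0,0)$. Its derivative in $(z'_0,w'_0)$ at that point is the composition \eqref{prod}.

It remains to compare norms. Perturbations satisfy $\|\delta y\|^2=\lr{\delta w,H_\epsilon^{-1}\delta w}$. For an initial perturbation with $\delta w''=0$, this tends to $\|\delta w'\|^2/\gamma'$ as $\epsilon\to0$. At time $N$ it is at least $\|\delta w'\|^2/\|H_\epsilon\|$, and $\|H_\epsilon\|\to\gamma'$. Hence $\Lip(T^N)>Cs^N$ for small $\epsilon>0$.
\end{proof}

For $\psi\le2$ and $\gamma\le2$, the two cases of \eqref{bp} thus behave in opposite ways. Every instance with $d=1$ has $\Lip(T^N)\le\phi^2$, whereas for $d=2$ the worst case is exponential in $N$.

\subsection{Relaxed GRPDA}

For $\rho>0$ let $T_\rho=(1-\rho)I+\rho T$. The map $\Pi$ of Remark \ref{rem-error} is affine, so it carries a step of the relaxed GRPDA \cite[Algorithm 5.1]{CY} with parameter $\rho$ to a step of $T_\rho$.

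\begin{thm}\label{thm-relax}
Let $\psi\in(1,2]$ and $\rho>0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every problem with separable $g$ and $f=\iota_{\{c\}}$, and all step sizes with $\tau\sigma L^2<\psi$, the mapping $T_\rho$ is nonexpansive in some norm.
\item[(ii)] $\rho\le2/\psi$.
\end{enumerate}
\end{thm}

\begin{proof}
For $f=\iota_{\{c\}}$ and $x=\prox_{\tau g}(z-\tau K^\top y)$,
\[
T_\rho(z,y)=\big((1-\rho a)z+\rho ax,\ y+\rho\sigma(Kx-c)\big).
\]
If $\rho a<1$, this is the unrelaxed GRPDA mapping with parameters $\psi_\rho=1/(1-\rho a)$, $\tau$ and $\rho\sigma$.

Let $\rho\le2/\psi$. Then $\rho a\le2(\psi-1)/\psi^2\le\frac12$, so $\psi_\rho\le2$. Moreover $\rho\gamma<2$, and Theorem \ref{thm-suff} gives (i).

Let $\rho>2/\psi$. Choose $\rho'$ with $2/\psi<\rho'<\min\{\rho,2\}$, and choose $\gamma\in(2/\rho',\psi)$. Then $\rho'a<1$ and $\rho'\gamma>2$. Theorem \ref{thm-nec} provides a scalar problem with $f=\iota_{\{0\}}$ on which $T_{\rho'}$ is not nonexpansive in any norm. Since $T_{\rho'}$ is a convex combination of $I$ and $T_\rho$, the same holds for $T_\rho$.
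\end{proof}

\begin{rem}
At $\psi=2$, no overrelaxation preserves nonexpansiveness on the whole range $\gamma<2$. The least-squares experiments in \cite{CY} use $\psi=2$, $\gamma=2$ and $\rho=1.49$. For these values $\rho a<1$ and $\rho\gamma>2$, so on basis pursuit they allow the exponential growth of Theorem \ref{thm-bp}.
\end{rem}

\section{Conclusions}\label{sec-concl}

We have determined the parameters for which GRPDA is guaranteed to be nonexpansive in some norm. Over all problems with separable $g$, the region is $\tau\sigma L^2\le\min\{2,\psi(3-\psi)\}$. Over all convex $g$ it is empty, even for equality constraints in two variables. If only $f$ is separable, the guarantee can be recovered by exchanging the primal and dual roles, so that the convex combination acts on the separable block.

Two questions are not settled here. First, for $\psi>2$ and $\gamma\le2$ the example in Theorem \ref{thm-nec} does not require $f$ to be separable, so the region may be larger when both functions are. Second, our examples invalidate the proof of \cite[Theorem 5.2]{CY}, which asserts convergence for varying relaxation parameters in $(0,3/2)$, but they neither prove nor disprove its conclusion.

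\end{document}
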